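\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rg}{\operatorname{rg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor_Q}

\title{Distributed Subgradient Methods with\\
Network-Independent Quantization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the minimization of a sum of $n$ convex
$L$-Lipschitz functions on $\re^m$ by agents that communicate over a
time-varying directed network and can store and transmit only
multiples of $1/Q$. We show that with independent unbiased rounding
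and diminishing stepsizes, the distributed subgradient method has a
limiting expected error of at most $L\sqrt m/(2Q)$ per agent. This
quantity does not depend on the size or the connectivity of the
network, which may even be chosen by an adversary who observes the
agents. It is optimal, including the constant, because it is the
worst-case error of the best quantized point. We also give a
finite-time bound in which the effects of the network and of
quantization add instead of multiplying, and we prove that it is tight
up to an absolute constant. Finally, we show that with any
deterministic translation-invariant rounding rule and a constant
stepsize, the number of quantization levels must grow at least
quadratically with $n$.
\end{abstract}

\section{Introduction}

Networks of simple devices are often required to solve an optimization
problem whose data are spread among them. Each device has a short
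register, hears only from a changing set of neighbors, and may not
know how large the network is. It is then important to know whether
the registers must become longer as the network grows.

Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis \cite{source}, building
on \cite{no}, examined this issue for the problem
\begin{equation}\label{problem}
\begin{array}{ll}
\hbox{minimize} & f(x)=\sum_{i=1}^n f_i(x)\\
\hbox{subject to} & x\in X,
\end{array}
\end{equation}
with $X=\re^m$. The convex function $f_i:\re^m\to\re$ is private to
agent $i$, and its subgradients have norm at most $L$. In their
method, an agent averages the estimates of its neighbors with weights
of at least $\eta$, takes a subgradient step with stepsize $\alpha$,
and rounds the result to a multiple of $1/Q$. The network is connected
over blocks of $B$ steps. Let
\begin{equation}\label{params}
\tau=\frac{n^2B}{\eta},\qquad \rho=\frac{\sqrt m}{Q},
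\end{equation}
and let $R$ be the initial distance to the optimal set. The main
result of \cite{source} (Theorem~2 there) states that the error after
$k$ steps is at most of order
\begin{equation}\label{oldbound}
\frac{nR^2}{\alpha k}+n^2\tau\,\alpha L^2+n^2\tau\,L\rho .
\end{equation}
That estimate omits the drift caused by the rounding errors, and it is
not valid as stated; see Section~\ref{quant}.

In this paper, we keep the method of \cite{source}, including its
restriction on storage, and change only the rounding, which we make
random and unbiased. For agents with a common starting point, we prove
that the expected error is at most
\begin{equation}\label{newbound}
\frac{nR^2}{2\alpha k}+22\,n\tau\,\alpha L^2
+9\,nL\sqrt{\alpha L\tau\rho}+\frac{nL\rho}{2}.
\end{equation}
The third term is at most a constant times the sum of the second and
the fourth. The fourth is the only one that cannot be removed by the
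choice of $\alpha$ and $k$. It is smaller than its counterpart in
(\ref{oldbound}) by a factor of order $n^3B/\eta$, and its remaining
factor $n$ is present only because $f$ is a sum and not an average.
The bound holds for the worst agent at each time and for
state-dependent networks. We show that the constant $1/2$ in the last
term is optimal for every method with quantized estimates, that
(\ref{newbound}) is tight for this method up to an absolute constant,
and that deterministic rounding cannot achieve it.

Our work is related to several later developments. With exact
arithmetic, spectral arguments reduce the stepsize term in
(\ref{oldbound}) to order $n\tau\alpha L^2$, up to logarithmic factors
\cite{duchi,survey}. Other methods are faster still \cite{kovalev},
and we do not improve on their iteration counts. If only the messages
are quantized, exact convergence is possible
\cite{doanrandom,doanadaptive,choco}, but these methods keep
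real-valued vectors in memory. Averaging protocols that conserve an
integer mass reach the average to within one level
\cite{kashyap,rikos}, and they have been used as inner loops between
optimization steps \cite{han}. They rely on pairwise exchanges or on
transfers addressed to a chosen neighbor, whereas here an agent only
sees a weighted average of the values it hears.

The closest results concern unbiased rounding, which was used for
averaging in \cite{aysal,kar} and for distributed optimization in
\cite{yuan,jli,doanrandom}. The usual analysis regards the rounding
errors as noise with variance of order $\rho^2$. For the present
method this produces a term of order $\rho^2/\alpha$, so that after
optimizing $\alpha$ the bound is still at least of order
$nL\rho\sqrt{nB/\eta}$. For a \emph{single} agent, Li et al.\
\cite[Theorem 2]{hli} obtained the limiting error $L\rho/2$, by
observing that the rounding variance of a step is at most
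$\alpha L\rho$. In a network this observation fails, since averaging
distinct values can create variance of order $\rho^2$ however small
$\alpha$ is. To our knowledge, (\ref{newbound}) is the first bound to
recover the single-agent limit for this method over a network.

Our proof compares rounded averaging with the voter model, in which
each agent copies a random neighbor. Following pairs and triples of
voters is classical \cite{liggett}, and voters on adversarial networks
were studied by potential methods in \cite{berenbrink}. The idea of
charging the variance of the network average to a decrease in
disagreement is due to Frasca and Hendrickx \cite{frasca}, who used a
quadratic function for linear random updates. The use of threshold
cuts over blocks of $B$ steps comes from \cite{quantcon}. What we add
are two inequalities for rounded iterations, Lemmas~\ref{pair} and
\ref{triple}, and the resulting estimate of the disagreement.

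The paper has the following structure. Section~\ref{method} presents
the method and establishes its convergence rate. Section~\ref{quant}
contains the lower bounds and the analysis of deterministic rounding.
Section~\ref{concl} concludes.

\medskip\noindent{\bf Notation and Basic Notions.}
We put $\delta=1/Q$. The \emph{grid} consists of the scalars, or
vectors, with entries in $\delta\mathbb Z$, and $\fl{x}$ is obtained
by rounding each entry of $x$ down to the grid. The $c$th entry of
$x\in\re^m$ is $x^c$, and $|x|$ is the vector with entries $|x^c|$. A
prime on a vector denotes transposition, while $\|\cdot\|$ and
$\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. Note that
$\delta\|x\|_1\le\rho\|x\|$. For a finite list $z$ of scalars,
$\rg(z)=\max_i z_i-\min_i z_i$; this function is convex and
subadditive. We write $f^*$ and $X^*$ for the optimal value and the
optimal set of problem (\ref{problem}).

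\section{Distributed Subgradient Method}\label{method}

We allow $X$ to be any product of closed intervals whose finite
endpoints are on the grid. The choice $X=\re^m$ is the setting of
\cite{source}, while for bounded $X$ each agent has finitely many
states. Throughout, $n\ge2$, the set $X^*$ is nonempty, and
\begin{equation}\label{lip}
\|g\|\le L\qquad\hbox{for all $i$, all $x\in\re^m$, and all }
g\in\partial f_i(x).
\end{equation}
Agent $i$ starts from a given grid point $x_i(0)\in X$ and computes
\begin{equation}\label{update}
x_i(k+1)=\fl{\Pi_X\Big[\sum_{j=1}^n a_{ij}(k)x_j(k)
-\alpha_k d_i(k)\Big]+\theta_i(k)}.
\end{equation}
Here $\Pi_X$ is the Euclidean projection on $X$, the stepsizes
$\alpha_k>0$ are deterministic and nonincreasing,
$d_i(k)\in\partial f_i(x_i(k))$, and $\theta_i(k)\in[0,\delta)^m$ is a
random dither. All estimates are grid points of $X$. As in
\cite{source}, the arithmetic within a step is exact, and only
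$x_i(k)$ is retained or transmitted.

The first two assumptions are those of \cite{source}. They are to hold
on every sample path, with deterministic constants $\eta>0$ and
$B\in\{1,2,\ldots\}$.

\begin{assumption}\label{weights}
Every matrix $A(k)=[a_{ij}(k)]$ is doubly stochastic. Its diagonal
entries are positive, and its positive entries are at least $\eta$.
\end{assumption}

\begin{assumption}\label{conn}
For each $t\ge0$, the edges $(j,i)$ such that $a_{ij}(k)>0$ for some
$k$ with $tB\le k<(t+1)B$ form a strongly connected graph on
$\{1,\ldots,n\}$.
\end{assumption}

The third assumption lets the network depend on the entire past, but
not on dithers that have yet to be drawn.

\begin{assumption}\label{dither}
There is a filtration $\{\F_k\}$ such that $A(k)$, $x_i(k)$, and
$d_i(k)$ are $\F_k$-measurable. The $nm$ scalars $\theta_i^c(k)$ are
$\F_{k+1}$-measurable and, conditionally on $\F_k$, are independent
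and uniform on $[0,\delta)$.
\end{assumption}

We write $\E_k$ and $\Var_k$ for the mean and the variance given
$\F_k$. Some row of some $A(k)$ has two positive entries, so
$\eta\le1/2$. Consequently,
\begin{equation}\label{tau}
nB\le\tau/4,\qquad \tau\ge8 .
\end{equation}
We decompose the update as $x_i(k+1)=u_i(k)+b_i(k)+e_i(k+1)$, where
\[
u_i(k)=\sum_{j=1}^n a_{ij}(k)x_j(k),\qquad
b_i(k)=\Pi_X[u_i(k)-\alpha_kd_i(k)]-u_i(k),
\]
and $e_i(k+1)$ is the rounding error. Since $u_i(k)\in X$ and $\Pi_X$
is nonexpansive,
\begin{equation}\label{bbound}
\|b_i(k)\|\le\alpha_kL .
\end{equation}

\subsection{Preliminary Results}

Assumptions \ref{weights}--\ref{dither} are in force in this
subsection. We start with three elementary properties of unbiased
rounding.

\begin{lemma}\label{round}
Let $\xi$ be uniform on $[0,\delta)$, let $v,\beta\in\re$, and let
$Z=\fl{v+\xi}$.
\begin{itemize}
\item[(a)] We have $\E Z=v$ and
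$\Var Z=\frac\delta2\E|Z-\tilde Z|$, where $\tilde Z$ is an
independent copy of $Z$.
\item[(b)] The difference $w=\fl{v+\beta+\xi}-Z$ satisfies
$\E|w|=|\beta|$ and $\E w^2\le\beta^2+\delta|\beta|$.
\item[(c)] If $Y$ takes finitely many grid values and $\E Y=v$, then
$\E\phi(Z)\le\E\phi(Y)$ for every convex $\phi:\re\to\re$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $v=v_0+p\delta$ with $v_0=\fl v$. Then $Z=v_0+\delta$ with
probability $p$, and $Z=v_0$ otherwise. Hence $\E Z=v$,
$\Var Z=\delta^2p(1-p)$, and $\E|Z-\tilde Z|=2\delta p(1-p)$, which
proves (a).

Rounding down is monotone, so $w\ge0$ if $\beta\ge0$, and $w\le0$ if
$\beta\le0$. Thus $\E|w|=|\E w|=|\beta|$. Also $|w|\le|\beta|+\delta$,
so $w^2\le(|\beta|+\delta)|w|$, and (b) follows.

For (c), let $\ell$ be the affine function that agrees with $\phi$ at
$v_0$ and $v_0+\delta$. By convexity, $\ell\le\phi$ at every grid
point. Therefore $\E\phi(Z)=\ell(v)=\E\ell(Y)\le\E\phi(Y)$.
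\end{proof}

For the next three lemmas we fix a coordinate $c$, and write
$z_i(k)=x_i^c(k)$, $\beta_i(k)=b_i^c(k)$, and
$\bar z(k)=\frac1n\sum_iz_i(k)$. Define
\[
U_i(k)=\fl{u_i^c(k)+\theta_i^c(k)},\qquad w_i(k)=z_i(k+1)-U_i(k).
\]
Thus $U_i(k)$ is the value that agent $i$ would obtain, with the same
dither, if it skipped the subgradient step, and Lemma~\ref{round}(b)
applies to $w_i(k)$ given $\F_k$. Since the $z_j(k)$ are on the grid,
\begin{equation}\label{hull}
\min_{j:\,a_{ij}(k)>0}z_j(k)\le U_i(k)\le\max_{j:\,a_{ij}(k)>0}z_j(k).
\end{equation}
Given $\F_k$, let $Y_1,\ldots,Y_n$ be independent, where $Y_i$ copies
$z_j(k)$ with probability $a_{ij}(k)$. This is one step of the voter
model. Let $\tilde Y$ and $\check Y$ be further independent copies of
the vector $Y$. Applying Lemma~\ref{round}(c) to one entry at a time,
we find that
\begin{equation}\label{voter}
\E_k\Phi(U(k))\le\E_k\Phi(Y)\qquad
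\hbox{for every convex }\Phi:\re^n\to\re .
\end{equation}

Our first Lyapunov function is
\[
G(z)=\frac12\sum_{i,j}|z_i-z_j| .
\]
If $N(s)$ is the number of entries of $z$ that exceed $s$, then
$G(z)=\int N(s)(n-N(s))\,ds\le n^2\rg(z)/4$. The next lemma shows that
all of the rounding variance created by averaging is paid for by a
decrease in $G$. It uses neither $\eta$ nor $B$.

\begin{lemma}\label{pair}
For all $k\ge0$,
\[
\E_kG(z(k+1))+\frac1\delta\sum_{i=1}^n\Var_k z_i(k+1)
\le G(z(k))+n\sum_{i=1}^n|\beta_i(k)| .
\]
\end{lemma}

\begin{proof}
We condition on $\F_k$ and drop the index $k$. Let $Z=z(k+1)$, and let
$(\tilde Z,\tilde U)$ be an independent copy of $(Z,U)$. The entries
of $Z$ are independent. Separating the terms with $i=j$ and using
Lemma~\ref{round}(a), we obtain
\[
\frac12\sum_{i,j}\E|Z_i-\tilde Z_j|
=\E G(Z)+\frac1\delta\sum_i\Var Z_i .
\]
By Lemma~\ref{round}(b), and then by Lemma~\ref{round}(c) applied to
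each of the independent variables $U_i$ and $\tilde U_j$,
\[
\E|Z_i-\tilde Z_j|-|\beta_i|-|\beta_j|\le\E|U_i-\tilde U_j|
\le\E|Y_i-\tilde Y_j|=\sum_{p,q}a_{ip}a_{jq}|z_p-z_q| .
\]
The columns of $A$ sum to one, so the sum of the last expression over
$i$ and $j$ is $2G(z)$. Summing and dividing by two gives the result.
\end{proof}

To control the disagreement, we use a function of triples:
\[
P(z)=\frac1{6n}\sum_{i,j,l}\psi(z_i,z_j,z_l),\qquad
\psi(s_1,s_2,s_3)=\rg(s_1,s_2,s_3)^2 .
\]
It is convex, and $0\le P(z)\le n^2\rg(z)^2/6$. For a threshold
$s\in\re$, let
\[
p_i(k,s)=\sum_{j:\,z_j(k)>s}a_{ij}(k),\qquad
\mu(k,s)=\sum_{i=1}^np_i(k,s)\big(1-p_i(k,s)\big).
\]
The quantity $\mu(k,s)$ measures the mixing between the agents above
$s$ and the remaining agents. We set
\[
D(k)=\int_{\re}\mu(k,s)\,|s-\bar z(k)|\,ds .
\]

\begin{lemma}\label{triple}
For all $k\ge0$,
\[
\E_kP(z(k+1))+D(k)\le P(z(k))
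+n\sum_{i=1}^n\Big(\rg(z(k))|\beta_i(k)|+\beta_i(k)^2
+\delta|\beta_i(k)|\Big).
\]
\end{lemma}

\begin{proof}
We again condition on $\F_k$, drop the index $k$, and write
$Z=z(k+1)=U+w$. By (\ref{hull}), $\rg(U)\le\rg(z)$. Moreover,
$\rg(w_i,w_j,w_l)\le|w_i|+|w_j|+|w_l|$ and
$\rg(w_i,w_j,w_l)^2\le2(w_i^2+w_j^2+w_l^2)$. By subadditivity,
\[
\psi(Z_i,Z_j,Z_l)\le\psi(U_i,U_j,U_l)
+2\rg(z)\big(|w_i|+|w_j|+|w_l|\big)+2\big(w_i^2+w_j^2+w_l^2\big).
\]
Summing over all triples gives
$P(Z)\le P(U)+n\sum_i(\rg(z)|w_i|+w_i^2)$. In view of
Lemma~\ref{round}(b) and (\ref{voter}), it suffices to show that
\begin{equation}\label{voterdrop}
P(z)-\E P(Y)\ge D .
\end{equation}

Let $J(s_1,s_2;s_3)$ be the integral of $|s-s_3|$ over the interval
between $s_1$ and $s_2$. We claim that
\begin{align}
\psi(s_1,s_2,s_3)-\tfrac12(s_1-s_3)^2-\tfrac12(s_2-s_3)^2
&\ge J(s_1,s_2;s_3),\label{J1}\\
J(s_1,s_2;s_3)+J(s_2,s_3;s_1)+J(s_1,s_3;s_2)
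&=\psi(s_1,s_2,s_3).\label{J2}
\end{align}
For (\ref{J1}), put $p=|s_1-s_3|$ and $q=|s_2-s_3|$. If $s_3$ lies
between $s_1$ and $s_2$, then $\psi=(p+q)^2\ge p^2+q^2$ and
$J=(p^2+q^2)/2$. Otherwise, both sides equal $|p^2-q^2|/2$. For
(\ref{J2}), let $p$ and $q$ instead be the two gaps between the sorted
points. The three integrals are $((p+q)^2-p^2)/2$,
$((p+q)^2-q^2)/2$, and $(p^2+q^2)/2$, and their sum is $(p+q)^2$.

Since the columns of $A$ sum to one,
$6nP(z)=\sum_{i,j,l}\E\psi(Y_i,\tilde Y_j,\check Y_l)$. Hence
\[
6n\big(P(z)-\E P(Y)\big)=\sum_{i,j,l}
\Big(\E\psi(Y_i,\tilde Y_j,\check Y_l)-\E\psi(Y_i,Y_j,Y_l)\Big).
\]
The terms with three distinct indices vanish. For $l\ne i$, the three
orderings of $(i,i,l)$ give equal terms, and
\[
\E\psi(Y_i,Y_i,Y_l)=\tfrac12\E(Y_i-\check Y_l)^2
+\tfrac12\E(\tilde Y_i-\check Y_l)^2 .
\]
By (\ref{J1}), each of these three terms is at least
$\E J(Y_i,\tilde Y_i;\check Y_l)$. By (\ref{J2}) and symmetry, the
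term $(i,i,i)$ equals $3\E J(Y_i,\tilde Y_i;\check Y_i)$. The
probability that exactly one of $Y_i$ and $\tilde Y_i$ exceeds $s$ is
$2p_i(s)(1-p_i(s))$. Therefore
\[
6n\big(P(z)-\E P(Y)\big)
\ge3\sum_{i,l}\E J(Y_i,\tilde Y_i;\check Y_l)
=6\int\mu(s)\sum_l\E|s-Y_l|\,ds .
\]
Finally, $\sum_l\E|s-Y_l|=\sum_j|s-z_j|\ge n|s-\bar z|$, which proves
(\ref{voterdrop}).
\end{proof}

We next use connectivity to bound $D$ from below over a block of $B$
steps.

\begin{lemma}\label{block}
Let $k_0$ be a multiple of $B$, and let $k_1=k_0+B$. Put
$r=\rg(z(k_0))$ and $M=\sum_{h=k_0}^{k_1-1}\sum_i|w_i(h)|$. Then
$\rg(z(h))\le r+M$ for $k_0\le h\le k_1$, and
\[
\E_{k_0}\sum_{h=k_0}^{k_1-1}D(h)\ge
\eta\Big(\frac{r^2}4-\frac52\,r\,\E_{k_0}M\Big).
\]
\end{lemma}

\begin{proof}
By (\ref{hull}), $\rg(z(h+1))\le\rg(z(h))+\sum_i|w_i(h)|$, which gives
the first claim. For the second, we may assume that $r>0$. Let $I$ be
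the open interval between the smallest and the largest entry of
$z(k_0)$. Relation (\ref{hull}) also shows that each $z_i(k_1)$, and
hence $\bar z(k_1)$, is within distance $M$ of $I$.

For $s\in I$, let $\sigma(s)$ be the first $h\in\{k_0,\ldots,k_1-1\}$
with $\mu(h,s)>0$, and let $\sigma(s)=k_1$ if there is none. This is a
stopping time, and as a function of $s$ it is constant between
consecutive grid points. Let $I_0=\{s\in I:\sigma(s)=k_1\}$.

The sum $\sum_ip_i(h,s)$ is the number of agents above $s$, which is
an integer. Thus, if $\mu(h,s)>0$, at least two of the $p_i(h,s)$ lie
in $(0,1)$, and hence in $[\eta,1-\eta]$. In that case
$\mu(h,s)\ge2\eta(1-\eta)\ge\eta$. It follows that
\begin{equation}\label{split}
\frac1\eta\sum_{h=k_0}^{k_1-1}D(h)\ge
\int_I|s-\bar z(\sigma(s))|\,ds-\int_{I_0}|s-\bar z(k_1)|\,ds .
\end{equation}

Consider the first integral. By Lemma~\ref{round}(a) and double
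stochasticity,
$\E_h\bar z(h+1)=\bar z(h)+\frac1n\sum_i\beta_i(h)$. Optional stopping
and Lemma~\ref{round}(b) give
\[
\big|\E_{k_0}\bar z(\sigma(s))-\bar z(k_0)\big|
\le\frac1n\E_{k_0}\sum_{h=k_0}^{k_1-1}\sum_i|\beta_i(h)|
=\frac1n\E_{k_0}M .
\]
We have $\int_I|s-\bar z(k_0)|\,ds\ge r^2/4$. By Jensen's inequality,
the conditional mean of the first integral in (\ref{split}) is
therefore at least $r^2/4-r\,\E_{k_0}M/n$.

For the second integral, take $s\in I_0$ and let
$V_h=\{i:z_i(h)>s\}$. For $k_0\le h<k_1$, each $p_i(h,s)$ is $0$ or
$1$. Since $a_{ii}(h)>0$, no edge at time $h$ joins $V_h$ and its
complement. By (\ref{hull}), $U_i(h)>s$ if and only if $i\in V_h$. The
set $V_{k_0}$ is nonempty and proper, so by Assumption~\ref{conn} the
sets $V_h$ cannot remain constant throughout the block. Hence, for
some $i$ and some $h$ in the block, exactly one of $U_i(h)$ and
$z_i(h+1)$ exceeds $s$. This shows that $I_0$ is covered by intervals
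of total length $M$. The second integral is thus at most
$\min\{r,M\}(r+M)\le2rM$. Since $2+1/n\le5/2$, the proof is complete.
\end{proof}

\subsection{Convergence time}

We now return to all $m$ coordinates. Let $r(k)\in\re^m$ have entries
$r^c(k)=\rg(x_1^c(k),\ldots,x_n^c(k))$. Any two convex combinations of
the estimates at time $k$ are within distance $\|r(k)\|$ of each
other. For $k\ge1$, define
\[
S_k=\sum_{h=0}^{k-1}\alpha_h,\qquad
\Gamma_k=L\tau\Big(\frac1{S_k}\sum_{h=0}^{k-1}
\alpha_h\,\alpha_{B\lfloor h/B\rfloor}^2\Big)^{1/2}.
\]
For a constant stepsize, $S_k=\alpha k$ and $\Gamma_k=\alpha L\tau$.
The next lemma shows that the disagreement vanishes with the stepsize,
even though the grid is fixed.

\begin{lemma}\label{disagree}
Let Assumptions \ref{weights}--\ref{dither} hold. For all $k\ge1$,
\[
\frac1{S_k}\sum_{h=0}^{k-1}\alpha_h\E\|r(h)\|\le
\frac{29}4\Gamma_k+3\sqrt{\Gamma_k\rho}
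+\|r(0)\|\sqrt{\frac{\tau\alpha_0}{S_k}} .
\]
\end{lemma}

\begin{proof}
Consider the block $tB\le h<(t+1)B$. Let $\gamma_t=\alpha_{tB}L\tau$
and $R_t=\|r(tB)\|$. Let $P_t$ be the sum, over the coordinates, of
the values of $P$ at time $tB$. Let $M_t\in\re^m$ collect the
variables $M$ of Lemma~\ref{block} for this block.

We can write $M_t=\sum_{h,i}|b_i(h)|+W_t$, where the sum runs over the
block and over the agents, and each entry of $W_t$ has the form
$\sum_{h,i}(|w_i(h)|-|\beta_i(h)|)$. By (\ref{tau}) and
(\ref{bbound}),
\begin{equation}\label{bsum}
\sum_{h,i}\|b_i(h)\|\le nB\alpha_{tB}L\le\gamma_t/4 .
\end{equation}
Given $\F_h$, the variables $|w_i(h)|-|\beta_i(h)|$ are independent
across $i$. By Lemma~\ref{round}(b), they have mean zero and variance
at most $\delta|\beta_i(h)|$. They are therefore orthogonal, and
\[
\E_{tB}W_t=0,\qquad
\E_{tB}\|W_t\|^2\le\delta\,\E_{tB}\sum_{h,i}\|b_i(h)\|_1
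\le\rho\gamma_t/4 .
\]
Together with (\ref{bsum}), this yields
\begin{equation}\label{Mbound}
\|\E_{tB}M_t\|\le\frac{\gamma_t}4,\qquad
\E_{tB}\|M_t\|\le\frac{\gamma_t}4+\frac{\sqrt{\gamma_t\rho}}2
\le\frac{\gamma_t}2+\frac\rho4 .
\end{equation}
By Lemma~\ref{block}, $\|r(h)\|\le R_t+\|M_t\|$ throughout the block.

We sum the inequality of Lemma~\ref{triple} over the coordinates and
over the block. We then apply Lemma~\ref{block} on the left, and the
Cauchy--Schwarz inequality on both sides, to obtain
\[
\E_{tB}P_{t+1}+\eta\Big(\frac{R_t^2}4-\frac58\gamma_tR_t\Big)
\le P_t+n^2B\alpha_{tB}L
\Big(R_t+\E_{tB}\|M_t\|+\alpha_{tB}L+\rho\Big).
\]
Here $n^2B\alpha_{tB}L=\eta\gamma_t$ and $\alpha_{tB}L\le\gamma_t/8$.
Using (\ref{Mbound}) and multiplying by $4/\eta$, we get
\[
R_t^2\le\frac4\eta(P_t-\E_{tB}P_{t+1})
+\frac{13}2\gamma_tR_t+\frac52\gamma_t^2+5\gamma_t\rho .
\]
Completing the square and taking expectations gives
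\begin{equation}\label{square}
\E\Big(R_t-\frac{13}4\gamma_t\Big)^2\le
\frac4\eta(\E P_t-\E P_{t+1})+14\gamma_t^2+5\gamma_t\rho .
\end{equation}

Let $\lambda_t$ be the sum of $\alpha_h/S_k$ over the times $h<k$ in
block $t$. These weights are nonincreasing and sum to one. They
satisfy $\sum_t\lambda_t\gamma_t^2=\Gamma_k^2$, and hence
$\sum_t\lambda_t\gamma_t\le\Gamma_k$ and
$\sum_t\lambda_t\sqrt{\gamma_t}\le\sqrt{\Gamma_k}$. Since $P_t\ge0$,
summation by parts shows that
\[
\frac4\eta\sum_t\lambda_t(\E P_t-\E P_{t+1})
\le\frac{4\lambda_0P_0}\eta
\le\frac4\eta\cdot\frac{B\alpha_0}{S_k}\cdot\frac{n^2\|r(0)\|^2}6
\le\frac{\tau\alpha_0}{S_k}\|r(0)\|^2 .
\]
From (\ref{square}) and Jensen's inequality, we conclude that
\[
\sum_t\lambda_t\E R_t\le\Big(\frac{13}4+\sqrt{14}\Big)\Gamma_k
+\sqrt{5\Gamma_k\rho}+\|r(0)\|\sqrt{\frac{\tau\alpha_0}{S_k}} .
\]
By (\ref{Mbound}),
$\sum_t\lambda_t\E\|M_t\|\le\Gamma_k/4+\sqrt{\Gamma_k\rho}/2$. We add
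the last two relations and use $\sqrt{14}\le15/4$ and $\sqrt5\le5/2$.
\end{proof}

We measure performance by
\[
\Err(k)=\frac1{S_k}\sum_{h=0}^{k-1}\alpha_h\,
\E\Big[\max_{1\le i\le n}f(x_i(h))\Big]-f^* .
\]
This criterion concerns the quantized estimates themselves. By
convexity, it also bounds $\E\max_if(\hat x_i(k))-f^*$, where
$\hat x_i(k)=S_k^{-1}\sum_{h<k}\alpha_hx_i(h)$. For a constant
stepsize, these are the time averages considered in \cite{source}. Let
$y(k)=\frac1n\sum_ix_i(k)$. The following is our main result.

\begin{theorem}\label{main}
Let Assumptions \ref{weights}--\ref{dither} and the subgradient bound
(\ref{lip}) hold, and let $\tau$ and $\rho$ be as in (\ref{params}).
For all $k\ge1$, the method (\ref{update}) satisfies
\begin{align*}
\Err(k)\le{}&\frac{n\dist^2(y(0),X^*)}{2S_k}
+nL\Big(22\,\Gamma_k+9\sqrt{\Gamma_k\rho}\Big)+\frac{nL\rho}2\\
&+n\|r(0)\|\Big(\frac\rho{8S_k}
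+3L\sqrt{\frac{\tau\alpha_0}{S_k}}\Big).
\end{align*}
In particular, for a constant stepsize and a common initial point
within distance $R$ of $X^*$, the error $\Err(k)$ is bounded by
(\ref{newbound}).
\end{theorem}

\begin{proof}
Let $x^*$ be the point of $X^*$ nearest to $y(0)$. Fix a time $h$,
which we omit from the notation where possible. Given $\F_h$, the
errors $e_i(h+1)$ are independent and have mean zero. Also
$\frac1n\sum_iu_i=y$. Therefore
\begin{equation}\label{expand}
\E_h\|y(h+1)-x^*\|^2\le\|y-x^*\|^2
+\frac1n\sum_i\Big(2b_i'(y-x^*)+\|b_i\|^2\Big)
+\frac1{n^2}\sum_i\E_h\|e_i(h+1)\|^2 .
\end{equation}
The optimality condition for the projection reads
$(b_i+\alpha_hd_i)'(u_i+b_i-x^*)\le0$. Using it, and then the
subgradient inequality at $x_i$, we have
\begin{align*}
b_i'(y-x^*)&=b_i'(u_i+b_i-x^*)+b_i'(y-u_i)-\|b_i\|^2\\
&\le-\alpha_hd_i'(x_i-x^*)-\alpha_hd_i'(u_i-x_i)-\alpha_hd_i'b_i
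+b_i'(y-u_i)-\|b_i\|^2\\
&\le-\alpha_h\big(f_i(x_i)-f_i(x^*)\big)+2\alpha_hL\|r\|
+\alpha_hL\|b_i\|-\|b_i\|^2 .
\end{align*}
Furthermore, $2\alpha_hL\|b_i\|-\|b_i\|^2\le\alpha_h^2L^2$, and
$\max_jf(x_j)\le\sum_if_i(x_i)+nL\|r\|$ by (\ref{lip}). We substitute
these relations in (\ref{expand}) and multiply by $n/2$, obtaining
\begin{align}
\alpha_h\Big(\max_jf(x_j(h))-f^*\Big)\le{}&
\frac n2\Big(\|y(h)-x^*\|^2-\E_h\|y(h+1)-x^*\|^2\Big)
+3nL\alpha_h\|r(h)\|\notag\\
&+\frac{n\alpha_h^2L^2}2
+\frac1{2n}\sum_i\E_h\|e_i(h+1)\|^2 .\label{onestep}
\end{align}

Next, we sum the inequality of Lemma~\ref{pair} over the coordinates
and over $h<k$. Since $0\le G(z)\le n^2\rg(z)/4$, we get
\begin{equation}\label{totalvar}
\sum_{h<k}\sum_i\E\|e_i(h+1)\|^2
\le\frac{\delta n^2}4\|r(0)\|_1
+\delta n\sum_{h<k}\sum_i\E\|b_i(h)\|_1
\le n^2\rho\Big(\frac{\|r(0)\|}4+LS_k\Big).
\end{equation}
Because the stepsizes are nonincreasing, we also have
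$LS_k^{-1}\sum_{h<k}\alpha_h^2\le\Gamma_k/\tau\le\Gamma_k/8$. We now
take expectations in (\ref{onestep}), sum over $h<k$, and divide by
$S_k$. The result follows from (\ref{totalvar}), Lemma~\ref{disagree},
and $3\cdot\frac{29}4+\frac1{16}\le22$.
\end{proof}

\begin{corollary}\label{cor}
Let the hypotheses of Theorem~\ref{main} hold.
\begin{itemize}
\item[(a)] If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then
\[
\limsup_{k\to\infty}\Err(k)\le\frac{nL\sqrt m}{2Q}.
\]
\item[(b)] Let the agents start from a common point within distance
$R>0$ of $X^*$, and let $\epsilon>0$. If $Q\ge L\sqrt m/\epsilon$ and
$\alpha_k\equiv\epsilon/(900L^2\tau)$, then $\Err(k)\le n\epsilon$ for
all $k\ge3000\,\tau L^2R^2/\epsilon^2$.
\item[(c)] If $X$ is bounded and $\alpha_k\equiv\alpha$, then with
probability one,
\[
\limsup_{k\to\infty}\frac1k\sum_{h=0}^{k-1}\max_if(x_i(h))-f^*\le
nL\Big(\frac\rho2+22\,\alpha L\tau+9\sqrt{\alpha L\tau\rho}\Big).
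\]
\end{itemize}
\end{corollary}

\begin{proof}
In (a), we have $S_k\to\infty$ and $\Gamma_k\to0$. In (b), the bound
(\ref{newbound}) is at most
$n\epsilon\,(\frac{450}{3000}+\frac{22}{900}+\frac9{30}+\frac12)
\le n\epsilon$.

For (c), call the right-hand side $C$, and fix a multiple $K$ of $B$.
Let $H_j$ be the average of $\max_if(x_i(h))-f^*$ over
$jK\le h<(j+1)K$. Theorem~\ref{main}, applied conditionally on
$\F_{jK}$, gives $\E_{jK}H_j\le C+\epsilon_K$. Since $X$ is bounded,
$\epsilon_K$ can be taken deterministic and independent of $j$, with
$\epsilon_K\to0$ as $K\to\infty$. The variables $H_j-\E_{jK}H_j$ are
bounded martingale differences, so their averages tend to zero with
probability one. An incomplete final group contributes $O(K/k)$ to the
average. Thus the upper limit is at most $C+\epsilon_K$ for every such
$K$.
\end{proof}

Part (a) requires no knowledge of $n$, $B$, or $\eta$. In part (b),
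the network determines the stepsize and the running time, but not the
resolution. If $X$ is a cube of side $\ell$, an estimate occupies
$\lceil m\log_2(\ell Q+1)\rceil$ bits, whatever the network.

With a constant stepsize, an agent can produce an output that meets
these bounds without forming a real-valued time average, and without a
counter. At each step it tosses a coin with success probability
$p=1/k$, independently of everything else, and at the first success it
copies its estimate to a second register. The time of this copy is a
mixture of the uniform laws on $\{0,\ldots,K-1\}$, with weights
$Kp^2(1-p)^{K-1}$, and the mean of $1/K$ under these weights is $p$.
The bound of Theorem~\ref{main} is concave in $1/k$, so it also bounds
the expected error of the copied point.

\section{Quantization effects}\label{quant}

We now show that the preceding estimates are tight, and that they
depend on the rounding being random. In this section $X=\re^m$ and
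$x_i(0)=0$ for all $i$. We call a problem \emph{admissible} if it
satisfies (\ref{lip}) and $\dist(0,X^*)\le R$. Our first result
applies to all methods, including centralized and randomized ones with
unlimited time.

\begin{theorem}\label{floor}
Let $R\ge\rho$.
\begin{itemize}
\item[(a)] There is an admissible problem with $f(x)-f^*\ge nL\rho/2$
at every grid point $x$.
\item[(b)] Suppose that a method evaluates the functions $f_i$ and
their subgradients only at grid points, and returns an arbitrary point
of $\re^m$. Then its expected error is at least $nL\rho/16$ on some
admissible problem.
\end{itemize}
\end{theorem}

\begin{proof}
Let $o=(\delta/2,\ldots,\delta/2)$. Then $\|o\|=\rho/2$, and
$\|x-o\|\ge\rho/2$ at every grid point. For (a), take
$f_i(x)=L\|x-o\|$.

For (b), consider the two problems given by
\[
f_i^{\pm}(x)=L\max\Big\{\|x-o\|-\frac\rho4,\ \pm\frac{x^1-o^1}3\Big\}.
\]
Where $\|x-o\|>3\rho/8$, the first term is the larger one. Hence the
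problems coincide near every grid point, and the output of the method
has the same law for both. Moving from $o$ by $\mp3\rho/16$ along the
first axis shows that both optimal values are at most $-nL\rho/16$. In
particular, all minimizers lie within $\rho/4$ of $o$, so both
problems are admissible. Since $f^++f^-\ge0$ everywhere, the two
errors at any point add up to at least $nL\rho/8$.
\end{proof}

Part (a) shows that Corollary~\ref{cor}(a) is exact in the worst case.
Part (b) shows that time averaging, or any other real-valued
postprocessing, can gain at most a constant factor. To treat the
stepsize term, we use an example that tolerates a small bias in the
rounding.

\begin{lemma}\label{path}
Let $m=1$ and $\eta\le1/3$. There are functions satisfying (\ref{lip})
with $X^*=\{0\}$, and deterministic weights satisfying Assumptions
\ref{weights} and \ref{conn}, with the following property. If
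\[
x_i(h+1)=\sum_ja_{ij}(h)x_j(h)-\alpha d_i(h)+e_i(h+1),\qquad
|\E e_i(h+1)|\le\alpha L/4,
\]
for all $i$ and $h$, then
$\E\max_if(\hat x_i(k))-f^*\ge n\tau\alpha L^2/2400$ for all
$k\ge\tau$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Laplacian of the path on $n$ nodes. Set
$A(h)=I-\eta\Lambda$ when $B$ divides $h+1$, and $A(h)=I$ otherwise.
Both assumptions hold, since $1-2\eta\ge\eta$. The vector $v$ with
entries $v_i=\cos(\pi(i-\frac12)/n)$ is an eigenvector of $\Lambda$
with eigenvalue $\lambda=2-2\cos(\pi/n)\le\min\{2,10/n^2\}$. Let
\[
f_i(x)=\frac L4|x|-\frac{3L}4\operatorname{sgn}(v_i)\,x,
\qquad \operatorname{sgn}(0)=0 .
\]
Since $v_{n+1-i}=-v_i$, we have $f(x)=nL|x|/4$. Also,
$-v_id_i(h)\ge L|v_i|/2$ for every choice of subgradient.

Put $\zeta(h)=\E\sum_iv_ix_i(h)/\|v\|_1$. Then $\zeta(0)=0$ and
$\zeta(h+1)\ge\omega_h\zeta(h)+\alpha L/4$, where
$\omega_h=1-\eta\lambda\ge1/3$ if $B$ divides $h+1$, and $\omega_h=1$
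otherwise. Hence
\[
\zeta(h)\ge\frac{\alpha L}4\sum_{j=0}^{h-1}
(1-\eta\lambda)^{\lceil j/B\rceil}\ge0 .
\]
By Bernoulli's inequality, each term with $j\le\tau/20$ is at least
$\frac13(1-10j/\tau)\ge\frac16$. Thus $\zeta(h)\ge\alpha L\tau/480$
whenever $h\ge\tau/20$. Since $k\ge\tau\ge12$, this applies to at
least four fifths of the times $h<k$. It follows that
\[
\E\max_i|\hat x_i(k)|\ge\frac1k\sum_{h<k}\zeta(h)
\ge\frac{\alpha L\tau}{600},
\]
and we multiply by $nL/4$.
\end{proof}

\begin{theorem}\label{tight}
Let $\eta\le1/3$, $R\ge\rho$, $\alpha_k\equiv\alpha$, and
$k\ge\max\{\tau,R/(\alpha L)\}$. Let $\Err^*(k)$ be the supremum of
$\Err(k)$ for the method (\ref{update}), over all admissible problems
and all networks satisfying Assumptions \ref{weights}--\ref{dither}.
Then
\[
\max\Big\{\frac{nR^2}{4\alpha k},\ \frac{n\tau\alpha L^2}{2400},\
\frac{nL\rho}2\Big\}\le\Err^*(k)\le
\frac{nR^2}{2\alpha k}+27\,n\tau\alpha L^2+5\,nL\rho .
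\]
\end{theorem}

\begin{proof}
The upper bound follows from (\ref{newbound}) and
$2\sqrt{\alpha L\tau\rho}\le\alpha L\tau+\rho$. The third lower bound
is Theorem~\ref{floor}(a). The second is Lemma~\ref{path}, applied in
the first coordinate, where $\E e_i(h+1)=0$. For the first, take
$f_i(x)=\ell|x^1-R|$ with $\ell=R/(2\alpha k)\le L$. For $h<k$ we have
$\E y^1(h)\le\alpha\ell h\le R/2$, and so
$\E\max_if(x_i(h))\ge\E f(y(h))\ge n\ell R/2$, while $f^*=0$.
\end{proof}

We finally turn to deterministic rounding, with $m=1$. A
\emph{rounding rule} is a map $q:\re\to\delta\mathbb Z$ such that
$|q(v)-v|\le\delta$ and $q(v+\delta)=q(v)+\delta$ for all $v$. Examples
are rounding down, rounding up, and rounding to the nearest grid point
with ties broken upward. The associated method is
\begin{equation}\label{det}
x_i(k+1)=q\Big(\sum_{j=1}^na_{ij}(k)x_j(k)-\alpha d_i(k)\Big).
\end{equation}

The method of \cite{source} is of this form, and a short example shows
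that Theorem~2 there cannot hold. Let $f_i(x)=\ell|x-R|$, with
$\ell=\min\{L,\delta/(4\alpha)\}$. Whether one rounds down or to the
nearest grid point, all estimates remain at zero, and the error is
$n\ell R$ for every $k$. The asserted bound, however, tends as
$k\to\infty$ to a limit that does not depend on $R$. The gap is in the
proof of Lemma~3 of \cite{source}, where the rounding errors are left
out of the recursion for $\dist^2(y(k),X^*)$. The next result shows
that no choice of rule and constant stepsize avoids a dependence on
the network.

\begin{theorem}\label{detlower}
Let $m=1$ and $\eta\le1/3$. For every rounding rule, every
$\alpha,R>0$, and every $k\ge\tau$, there are an admissible problem
and weights satisfying Assumptions \ref{weights} and \ref{conn} such
that the method (\ref{det}) has
\[
\max_if(\hat x_i(k))-f^*\ge
\frac{nL}{320}\min\Big\{R,\sqrt{\frac{R\tau}Q}\Big\}.
\]
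\end{theorem}

\begin{proof}
Define the \emph{type} of a slope $g\in[-L/2,L/2]$ to be the pair
$\big(q(-\alpha g),\,q(\delta/2-\alpha g)\big)$. The first entry takes
at most $\alpha LQ+3$ values. The second entry minus the first lies in
$[-3\delta/2,5\delta/2]$, so it takes at most four values. The number
$N$ of types is thus at most $4(\alpha LQ+3)$. Among $N+1$ equally
spaced slopes from $-L/2$ to $L/2$, there are two, $g_+>g_-$, of the
same type, and $g_+-g_-\ge L/N$.

Let $n_1=\lfloor n/2\rfloor\ge n/3$. We define two problems, indexed
by $\pm$. The first $n_1$ agents have $f_i(x)=g_\pm x$. In both
problems, the next $n_1$ agents have
\[
f_i(x)=-\frac{g_++g_-}2\,x+\frac L2\dist(x,[-R,R]),
\]
with the same selection of subgradients, and the remaining agent, if
any, has $f_i=0$. The objectives are
\[
f^\pm(x)=\frac{n_1}2\Big(\pm(g_+-g_-)x+L\dist(x,[-R,R])\Big).
\]
Since $g_+-g_-\le L$, they are minimized at $\mp R$, with value
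$-n_1(g_+-g_-)R/2$. Both problems are admissible.

Let the network be the fixed directed ring with
$a_{ii}=a_{i,i-1}=1/2$. Each weighted average is then either a grid
point or a grid point plus $\delta/2$. Since $q$ commutes with grid
translations and $g_\pm$ have the same type, induction shows that the
two problems generate identical estimates. Because $f^++f^-\ge0$, the
error of $\hat x_1(k)$ in one of the problems is at least
\begin{equation}\label{blind}
\frac{n_1(g_+-g_-)R}2\ge\frac{nLR}{24(\alpha LQ+3)} .
\end{equation}

If $\alpha LQ\le4$, this is at least $nLR/168$, and we are done.
Otherwise, it is at least $nR/(42\alpha Q)$. In that case the rounding
errors are at most $\delta\le\alpha L/4$ in magnitude, so
Lemma~\ref{path} provides another instance, with error at least
$n\tau\alpha L^2/2400$. The larger of these two errors is at least
their geometric mean, which is at least
$nL\sqrt{R\tau/(100800\,Q)}\ge\frac{nL}{320}\sqrt{R\tau/Q}$.
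\end{proof}

Suppose that we want a long-run error of at most $n\epsilon$, where
$\epsilon<LR/320$ and $m=1$. By Theorem~\ref{detlower}, the method
(\ref{det}) requires
\[
Q\ge\frac{n^2B}{\eta}\cdot\frac{L^2R}{(320\,\epsilon)^2}.
\]
By Corollary~\ref{cor}(b), the dithered method (\ref{update}) requires
only $Q\ge L/\epsilon$.

\section{Conclusions}\label{concl}

We analyzed the distributed subgradient method for agents whose memory
and messages are both quantized. With independent unbiased rounding,
the limiting worst-case error equals that of the best grid point, on
every network that satisfies the standard weight and connectivity
assumptions. The network affects only the time needed to approach this
error, and we determined the worst-case finite-time error of the
method up to an absolute constant. With a deterministic rounding rule
and a constant stepsize, the resolution must instead grow in
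proportion to $n^2B/\eta$. It would be of interest to obtain similar
guarantees for the last iterate, and for weights that are only column
stochastic.

\end{document}
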